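# A short proof of adaptivity for maximum likelihood with an $l^1$ penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the density estimator that maximizes the likelihood penalized by the $l^1$ norm of the wavelet coefficients of the log-density. A theorem of Loubes states that its squared $L^2$ error is of order $(\log n/n)^{2s/(2s+1)}$ over the Besov spaces $B^s_{p\infty}$, $s>1/p$. We give a short elementary proof. One bound on a cumulant generating function controls the curvature of the likelihood, the bias and the noise, and one cut in resolution replaces the analysis of sparsity. The proof is nonasymptotic and covers the whole range $s>1/p$.

*Key words:* Density estimation, Penalized likelihood, Lasso, Besov spaces, Wavelets

## 1 Introduction and Notations

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f_0$ on $[0,1]$. The likelihood is unbounded over the set of all densities, so some regularization is needed. We are interested in a regularization that can be tuned without knowing the smoothness of $f_0$.

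Roughness penalties go back to Good and Gaskins [6], and Silverman [13] applied them to the log-density. Their best tuning depends on the smoothness. Donoho, Johnstone, Kerkyacharian and Picard [4] obtained adaptive estimators by wavelet thresholding. The $l^1$ penalty was used to the same end by Loubes and van de Geer [10] in regression, and by Bunea, Tsybakov and Wegkamp [2] in least squares density estimation. Loubes [9] placed it on the wavelet coefficients of the log-density, and Theorem 1 of that paper is our subject. Van de Geer [14] proved an oracle inequality for convex models, including log-densities, by Bousquet's inequality and an iterative localization. Negahban, Ravikumar, Wainwright and Yu [12] gave a general bound for convex programs, into which estimates of curvature, noise and sparsity are to be inserted. For related likelihood methods, see Gannaz [5] and Hou, Zhao, Li and van der Laan [8].

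The argument of [9] has three components. Bernstein's inequality bounds the noise. Consistency and a local expansion give the curvature. Finally, the Besov ball is embedded in an $l^\rho$ ball, $\rho=2/(2s+1)$, and the coefficients above a threshold are counted. That argument needs some repair: consistency is invoked without proof, the counting lemma requires $s>1/2$, and the embedding of $B^s_{p\infty}$ costs a logarithm that is not carried through.

We replace the three components by two observations. First, the quantity
$$D(h)=\log \mathbf E\,e^{h(X_1)-\mathbf E h(X_1)} \tag{1}$$
is both the Kullback–Leibler loss of a perturbation $h$ of the log-density and the exponent in Chernoff's bound. The condition on the resolution in [9] says precisely that the perturbations needed for Chernoff's bound are uniformly bounded. So one estimate of $D$ on bounded functions serves both purposes, and no consistency step is needed. Second, the coefficients need not be sorted by size. It is enough to cut at one resolution level and sum a geometric series, which removes both the embedding and the counting.

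The ingredients have precedents, and our contribution is the shorter route. The estimate of $D$ is a form of the comparison between Kullback–Leibler and $L^2$ distances of Barron and Sheu [1]. The basic inequality for the penalty is that of [10] and [9], and Lemma 5 has the usual shape of an oracle inequality, as in [12] and [14]. In inverse problems, Burger, Flemming and Hofmann [3] cut the $l^1$ norm at a fixed index, and Hohage and Miller [7] cut at a wavelet level. Comparing with a truncation of a target whose own penalty is too large is also a known device, see Miller and Hohage [11].

Throughout, $n\ge3$ and $P$ is the law of $X_1$. We write $Ph=\int h\,dP$ and $P_nh=n^{-1}\sum_i h(X_i)$, and $\|\cdot\|$ is the norm of $L^2([0,1],dx)$. Section 2 states the theorem, Section 3 states two lemmas, and Section 4 contains all the proofs.

## 2 Main results

Set $b(\gamma)=\log\int_0^1e^{\gamma}dx$. Let $\Gamma$ be a class of functions, not necessarily convex, and suppose that $f_0=e^{\gamma_0-b(\gamma_0)}$ with $\gamma_0\in\Gamma$. A density determines $\gamma$ only up to a constant, so the functions of $\Gamma$ are taken *centered*. This may mean $P\gamma=0$ for all $\gamma\in\Gamma$, as in [9], or $\int\gamma\,dx=0$ for all $\gamma\in\Gamma$, as in Example 2 of [14]. The proof covers both conventions.

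Let $(\psi_{jk})$ be an orthonormal basis of compactly supported wavelets on $[0,1]$, of regularity greater than $s$. We list the scaling functions first, and index the basis so that level $-1$ has one function and level $j\ge0$ has $2^j$. The space $V_j$ spanned by the levels below $j$ has dimension $2^j$ and contains the constants for large $j$. We denote by $\Pi_j$ the orthogonal projection onto $V_j$, and fix $B$ such that $\|\psi_{jk}\|_\infty\le B2^{j/2}$.

As in [9], we use the wavelet description of Besov spaces. For $1\le p\le\infty$, the coefficients of $\gamma_0\in B^s_{p\infty}([0,1])$ satisfy, for some finite $R$,
$$\Big(\sum_k|\beta^0_{jk}|^p\Big)^{1/p}\le R\,2^{-j(s+1/2-1/p)},\qquad j\ge0, \tag{2}$$
with a maximum on the left if $p=\infty$. Put $s'=s-(1/p-1/2)_+$.

For $\gamma=\sum\beta_{jk}\psi_{jk}\in V_{j_1}$, let $J(\gamma)=\sum|\beta_{jk}|$. The estimator is any
$$\hat\gamma_n\in\arg\max_{\gamma\in\Gamma\cap V_{j_1}}\big(P_n\gamma-b(\gamma)-\lambda_n^2J(\gamma)\big). \tag{3}$$

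The class $\Gamma$ has to contain approximations of $\gamma_0$. Call a level $j\ge0$ *admissible* if $V_j$ contains the constants and $\Pi_j\gamma_0+a\in\Gamma$ for some real $a$. The following condition is implicit in [9], as Remark 2 explains.

**(H)** The level $j_1$ is admissible, and so is at least one of any $G$ consecutive levels $j\ge0$, for a fixed integer $G$.

**Theorem 1** *Suppose that $\sup_{\gamma\in\Gamma}\|\gamma\|_\infty\le C$, that $\gamma_0$ satisfies (2) with $s>1/p$, and that (H) holds. Let $2^{j_1}\le An/\log n$. There are constants $c=c(A,B,C)$ and $K=K(A,B,C,G,R,s,p)$ such that, if $\lambda_n^2\ge c\sqrt{\log n/n}$, then with probability at least $1-2A/n$,*
$$\|\hat\gamma_n-\gamma_0\|^2\le K\Big((\lambda_n^2)^{\frac{4s}{2s+1}}+2^{-2s'j_1}\Big). \tag{4}$$
*In particular, if also $\lambda_n^2=O(\sqrt{\log n/n})$ and $2^{j_1}\asymp n/\log n$, choices that involve neither $s$ nor $p$, then*
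$$\|\hat\gamma_n-\gamma_0\|^2=O_P\Big(\big(n/\log n\big)^{-\frac{2s}{2s+1}}\Big). \tag{5}$$

**Remark 2** Conclusion (5) is Theorem 1 of [9]. The statement there bounds $\lambda_n$ only from below and $j_1$ only from above, and (4) covers all such choices. To reach the rate, the proof in [9] also takes $\lambda_n^2$ of order $\sqrt{\log n/n}$ and $2^{j_1}$ of the order of a power of $n/\log n$. It then uses $\Pi_{j_1}\gamma_0$ as a competitor in (3), which requires $\Pi_{j_1(n)}\gamma_0\in\Gamma$ for all large $n$. Since $j_1(n)$ tends to infinity with bounded increments, this requirement implies (H) for large $n$.

None of these three tacit conditions can simply be dropped. If $\gamma_0$ has infinitely many nonzero coefficients, the estimator is inconsistent when $j_1$ is constant, and also when $\Gamma=\{0,\gamma_0\}$. It is again inconsistent when $0\in\Gamma$ and $\lambda_n\to\infty$, because comparison with $0$ gives $\lambda_n^2\|\hat\gamma_n\|\le\lambda_n^2J(\hat\gamma_n)\le2C$.

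If $\Gamma$ consists of all centered functions bounded by $C$, and $\|\gamma_0\|_\infty<C$, then every large level is admissible. Indeed, the wavelet series of $\gamma_0$ converges uniformly when $s>1/p$.

**Remark 3** The maximum in (3) need not be attained. Maximizing to within $\epsilon_n$ adds $\epsilon_n$ to the right side of (9) below, hence $O(\epsilon_n)$ to (4). Moreover, $\|\hat\gamma_n-\gamma_0\|\le2C$ always holds. So for a measurable choice of $\hat\gamma_n$, the rate (5) also holds in expectation, uniformly over all $\gamma_0$ satisfying the hypotheses with the same constants.

## 3 Technical Lemmas

From now on, set
$$M=\max(2C,B\sqrt A),\qquad \kappa=2e^{5M},\qquad c=\kappa+2,\qquad \tau=\lambda_n^2 .$$
The first lemma says that the functional (1) is comparable to a squared norm on bounded functions.

**Lemma 4** *Let $\|h\|_\infty\le M$. Then $D(h)\le\kappa\|h-a\|^2$ for every real $a$. If $h$ is centered, then also $\|h\|^2\le\kappa D(h)$.*

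Both bounds apply to $h=\gamma-\gamma_0$ for any $\gamma\in\Gamma$. The second lemma is deterministic.

**Lemma 5** *Suppose that*
$$|(P_n-P)\psi_{jk}|\le\tau\qquad\text{for all } j<j_1\text{ and all }k. \tag{6}$$
*Then for every $g=\sum\beta_{jk}\psi_{jk}\in\Gamma\cap V_{j_1}$ and every level $\ell\ge0$,*
$$\|\hat\gamma_n-\gamma_0\|^2\le6\kappa^2\Big(\|g-\gamma_0\|^2+2^\ell\tau^2+\tau\sum_{j\ge\ell}\sum_k|\beta_{jk}|\Big). \tag{7}$$

## 4 Appendix

**Proof of Lemma 4:**

Let $Y=h(X_1)-Ph$ and $y=\mathbf Ee^Y$. Since $\mathbf EY=0$ and $|Y|\le2M$, Taylor's formula for the exponential gives
$$\tfrac12e^{-2M}\,\mathbf EY^2\le y-1\le\tfrac12e^{2M}\,\mathbf EY^2 .$$
We have $(y-1)/y\le\log y\le y-1$ and $y\le e^{2M}$, so
$$\tfrac12e^{-4M}\,\mathbf EY^2\le D(h)\le\tfrac12e^{2M}\,\mathbf EY^2. \tag{8}$$
As $|b(\gamma_0)|\le C$, the density $f_0$ lies between $e^{-M}$ and $e^M$. Hence
$$e^{-M}\|h-Ph\|^2\le\mathbf EY^2\le P(h-a)^2\le e^M\|h-a\|^2 .$$
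If $h$ is centered, then either $Ph=0$ or $h$ is orthogonal to the constants. In both cases $\|h-Ph\|\ge\|h\|$. ∎

**Proof of Lemma 5:**

Since $f_0=e^{\gamma_0-b(\gamma_0)}$, we have $D(\gamma-\gamma_0)=b(\gamma)-b(\gamma_0)-P(\gamma-\gamma_0)$. Up to a constant, the criterion in (3) is therefore $(P_n-P)\gamma-D(\gamma-\gamma_0)-\tau J(\gamma)$. Compare its values at $\hat\gamma_n=\sum\hat\beta_{jk}\psi_{jk}$ and at $g$, and use (6):
$$D(\hat\gamma_n-\gamma_0)\le D(g-\gamma_0)+\tau\sum_{j,k}\big(|\hat\beta_{jk}-\beta_{jk}|+|\beta_{jk}|-|\hat\beta_{jk}|\big). \tag{9}$$
By the triangle inequality, each summand is at most $2|\hat\beta_{jk}-\beta_{jk}|$, and also at most $2|\beta_{jk}|$. Use the first bound and the Cauchy–Schwarz inequality on the $2^\ell$ indices with $j<\ell$, and the second bound on the others. (The first bound also holds for an unpenalized coefficient, so level $-1$ may be left out of $J$.)

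Write $x=\|\hat\gamma_n-\gamma_0\|$, $v=\|g-\gamma_0\|$, $u=2^{\ell/2}\tau$ and $T=\sum_{j\ge\ell}\sum_k|\beta_{jk}|$. Since $\|\hat\gamma_n-g\|\le x+v$, Lemma 4 turns (9) into
$$x^2/\kappa\le\kappa v^2+2u(x+v)+2\tau T .$$
Inserting $2ux\le x^2/(2\kappa)+2\kappa u^2$ and $2uv\le\kappa(u^2+v^2)$ gives (7). ∎

**Proof of Theorem 1:**

We first check (6). Let $t=\sqrt{\log n/n}$ and $h=\pm t\psi_{jk}$ with $j<j_1$. Then $\|h\|=t$ and $\|h\|_\infty\le B\sqrt A\le M$. By Markov's inequality, independence and Lemma 4,
$$\mathbf P\big((P_n-P)h>ct^2\big)\le e^{nD(h)-cnt^2}\le n^{\kappa-c}=n^{-2}. \tag{10}$$
There are $2\cdot2^{j_1}\le2An$ such functions $h$, and $\tau\ge ct$. So (6) holds with probability at least $1-2A/n$, and we work on this event.

It remains to choose $\ell$ and $g$ in Lemma 5. Below, $\lesssim$ hides constants depending only on $A,B,C,G,R,s,p$. We may assume $\tau\le1$, since otherwise (4) follows from $\|\hat\gamma_n-\gamma_0\|\le2C$. By (H), there is an admissible level $\ell$ with
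$$\tau^{-\frac2{2s+1}}\le2^\ell\le2^G\tau^{-\frac2{2s+1}}. \tag{11}$$
Comparing norms on $\mathbb R^{2^j}$, we obtain from (2)
$$\sum_k|\beta^0_{jk}|\le R\,2^{-j(s-1/2)},\qquad\sum_k|\beta^0_{jk}|^2\le R^2\,2^{-2s'j}. \tag{12}$$

Let $m\le j_1$ be admissible, and take $g=\Pi_m\gamma_0+a\in\Gamma\cap V_{j_1}$. By Lemma 4 and (12),
$$\|g-\gamma_0\|^2\le\kappa D(g-\gamma_0)\le\kappa^2\|\Pi_m\gamma_0-\gamma_0\|^2\lesssim2^{-2s'm}.$$
The constant $a$ lies in $V_\ell$, so it does not affect the last sum in (7). Hence (7), (11) and (12) give
$$\|\hat\gamma_n-\gamma_0\|^2\lesssim2^{-2s'm}+\tau^{\frac{4s}{2s+1}}+\tau\sum_{\ell\le j<m}2^{-j(s-1/2)} .$$

- If $p\ge2$, take $m=\min(\ell,j_1)$. The sum is empty. Since $s'=s$, the first term is at most $2^{-2s\ell}+2^{-2s'j_1}\le\tau^{4s/(2s+1)}+2^{-2s'j_1}$.
- If $p<2$, take $m=j_1$. Now $s>1/p>1/2$, so the geometric series converges, and the last term is $\lesssim\tau\,2^{-\ell(s-1/2)}\le\tau^{4s/(2s+1)}$.

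This proves (4). In the first case $2s'=2s$, and in the second $2s'>1$. Thus $2s'\ge2s/(2s+1)$ in both cases, and (5) follows. ∎

**Remark 6** The statement in [9] leaves $c$ unspecified. Its proof takes $2^{j_1}=O(\sqrt{n/\log n})$ and proposes a value with $c^2\ge F:=\|f_0\|_\infty$. Our argument allows any such value in that regime. The proof of (8) gives $D(h)\le\frac12e^{2\|h\|_\infty}F\|h\|^2$. Apply Markov's inequality as in (10) to $h=\pm(ct/F)\psi_{jk}$, for which $\|h\|_\infty=O(\sqrt t)=o(1/\log n)$. Then (6) fails with probability $O(2^{j_1}n^{-c^2/(2F)})$, which tends to zero, and the rest of the proof is unchanged.

## References

[1] A. R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. *Ann. Statist.*, 19(3):1347–1369, 1991.

[2] F. Bunea, A. B. Tsybakov and M. H. Wegkamp. Sparse density estimation with $\ell_1$ penalties. In *Learning Theory (COLT 2007)*, 530–543. Springer, 2007.

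[3] M. Burger, J. Flemming and B. Hofmann. Convergence rates in $\ell^1$-regularization if the sparsity assumption fails. arXiv:1209.5732, 2012.

[4] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard. Density estimation by wavelet thresholding. *Ann. Statist.*, 24(2):508–539, 1996.

[5] I. Gannaz. Wavelet penalized likelihood estimation in generalized functional models. arXiv:1103.3512, 2011.

[6] I. J. Good and R. A. Gaskins. Nonparametric roughness penalties for probability densities. *Biometrika*, 58:255–277, 1971.

[7] T. Hohage and P. Miller. Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces. arXiv:1810.06316, 2018.

[8] Y. Hou, Z. Zhao, Y. Li and M. van der Laan. HAL-MLE log-splines density estimation (Part I: univariate). arXiv:2602.16259, 2026.

[9] J.-M. Loubes. Penalized maximum likelihood estimation with $l^1$ penalty. Manuscript, CNRS and Université Montpellier 2.

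[10] J.-M. Loubes and S. van de Geer. Adaptive estimation with soft thresholding penalties. *Statistica Neerlandica*, 56, 2002.

[11] P. Miller and T. Hohage. Maximal spaces for approximation rates in $\ell^1$-regularization. arXiv:2005.14674, 2020.

[12] S. N. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 27(4):538–557, 2012.

[13] B. W. Silverman. On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.*, 10(3):795–810, 1982.

[14] S. A. van de Geer. High-dimensional generalized linear models and the lasso. *Ann. Statist.*, 36(2):614–645, 2008.
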